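# Minimax Estimation of Linear Space-Invariant Dynamics That Contract a Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the known error bound $N^{-1}M^{-1}$ for linear space-invariant dynamics can be improved, where $N$ counts the points of a periodic grid and $M$ counts timesteps. The system is driven by white Gaussian noise of known variance and contracts a known norm that is invariant under shifts, reflection, and sign changes. The answer depends on the distortion $D$ between that norm and the Euclidean norm. The bound can be improved by an unbounded factor when $M\ll D^2$, and it is asymptotically exact when $M\gg D^2\min(D^2,\log^4N)$. In particular, the kernel can be estimated uniformly consistently from one timestep if and only if $D\to\infty$. For each fixed $\ell^p$ norm with $p\ne2$, we find the minimax error with its exact constant as $N\to\infty$, uniformly over all $M\ge1$.**

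***Index Terms*—Space-invariant, system identification, minimax estimation, stability, Fourier multipliers.**

## I. Introduction

Spatiotemporal records often contain many spatial points and few frames. When one local rule acts everywhere, it is natural to hope that a large grid can replace a long record. Naumer and Kamalabadi [1] studied this question for linear space-invariant (LSI) systems. For stable dynamics, they bounded the mean squared error (MSE) per parameter of the maximum likelihood (ML) estimator by $N^{-1}M^{-1}+O(N^{-1}M^{-2})$.

The factor $N^{-1}$ in that bound comes from the normalization. A stable kernel has Euclidean norm below one, so the zero estimator already has MSE below $N^{-1}$ per parameter. It remains to decide whether a larger grid can reduce the *total* error below $M^{-1}$.

Related work treats dynamics under linear restrictions [2], sparsity [3], and general convex constraints [4]. The bounds of [4] require a record whose length grows as the spectrum approaches the unit circle. Symmetric systems with a stability margin can be learned entrywise from $O(\log N)$ steps [5], and van Trees lower bounds for unstructured systems appear in [6]. Convolution operators have been estimated from input-output pairs under regularity assumptions [7], and generic identifiability under symmetry is studied in [8]. To our knowledge, the minimax error for stable LSI systems has not been determined.

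We show that this error depends on the norm in which the system is stable. The analysis in [1] uses the Euclidean norm, whereas the diffusion simulated there is also nonexpansive in the maximum norm. We allow any known norm that is invariant under shifts, reflection, and sign changes, and we assume white Gaussian noise of known variance. Let $D$ be the distortion of the norm, let $\rho$ be the minimax MSE divided by $N^{-1}M^{-1}$, and put $\eta=\sqrt M/D$. We prove the following.

1. For every such norm, $\rho\le C\eta\sqrt{\log(e/\eta)}$ when $\eta\le1$, and $\rho\to1$ when $\eta/\min(D,\log^2N)\to\infty$. For the Euclidean norm, the leading term of [1] is therefore optimal on every grid as $M\to\infty$.
2. With one timestep, the minimax total error tends to zero exactly when $D\to\infty$.
3. For the $\ell^p$ norm with fixed $1\le p<2$, and for its dual, $\rho\sim\beta_p(\eta)$ as $N\to\infty$, uniformly in $M$. Here $\beta_p$ is the scalar risk function of Donoho and Johnstone [9].

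The closest precedent for the third result is [9], which treats an $\ell^p$ ball observed in white noise. Our parameter set is the smaller unit ball of $\ell^p$ convolution *operators*, and our regressors depend on the unknown kernel. No stability margin is assumed.

Section II sets up the model, and Section III proves the lower bounds. Section IV constructs the statistics behind our estimators, whose errors are analyzed in Section V. Section VI gives examples.

## II. System Model

The grid is a finite abelian group with $N\ge3$ points, which covers periodic grids of any dimension. We observe $x_0,\dots,x_M\in\mathbb R^N$, where $M\ge1$ and

$$x_{i+1}=f*x_i+u_i. \tag{1}$$

After scaling by the known noise level, the $u_i$ are independent $\mathcal N(0,I)$ vectors, independent of $x_0$. Write $T_a$ for convolution by $a$ and $\check a_j=a_{-j}$, so that $T_a^\top=T_{\check a}$. All results hold for both initial conditions used in [1]:

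- from rest, $x_0\sim\mathcal N(0,I)$;
- in steady state, $x_0\sim\mathcal N(0,(I-T_fT_f^\top)^{-1})$.

In either case, the covariance $\Sigma_i$ of $x_i$ is a convolution matrix with $I\preceq\Sigma_i\preceq(I-T_fT_f^\top)^{-1}$.

The eigenvalue of $T_a$ at a character $\omega$ is denoted by $a[\omega]$, so $\|a\|_2^2=N^{-1}\sum_\omega|a[\omega]|^2$. A *mode* is a conjugate pair $\{\omega,\bar\omega\}$. The processes $X_i(\omega)=x_i[\omega]/\sqrt N$ are independent across modes. Each is a real or circular complex AR(1) process with coefficient $f[\omega]$ and unit noise variance.

A norm $\|\cdot\|$ is *admissible* if it is unchanged by shifts, by $x\mapsto\check x$, and by changing the signs of any entries. We scale it so that the all-ones vector has norm $\sqrt N$. Its *distortion* is the least $D$ such that

$$D^{-1}\|x\|_2\le\|x\|\le D\|x\|_2\quad\text{for all }x.$$

For matrices, $\|\cdot\|$ and $\|\cdot\|_p$ denote induced norms. Define

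$$\mathcal F=\{f:\|T_f\|<1\},\qquad R=\inf_{\hat f}\sup_{f\in\mathcal F}\frac1N\mathbb E\|\hat f-f\|_2^2,\qquad \rho=NMR.$$

Throughout, $n=NM$, $L=\log N$, and $\eta=\sqrt M/D$. The constants $c,C>0$ are absolute in statements about general norms. Elsewhere they may depend on $p$ and on a fixed prior.

**Lemma 2.1:** An admissible norm satisfies $\|x\|_1\le\sqrt N\|x\|$, $D\le\sqrt N$, and $\|T_f\|_2\le\|T_f\|\le D^2\|T_f\|_2$. Its dual is admissible, with the same $D$ and $\mathcal F$. The closure $\overline{\mathcal F}$ is convex, symmetric, and closed under reflection and convolution.

*Proof:* Averaging the shifts of $|x|$ gives the first inequality, which also shows that the dual is correctly scaled. Sign invariance and convexity give $\|x\|\le\sqrt N\|x\|_\infty$, and together these yield $D\le\sqrt N$. Since $T_f$ is normal, $\|T_f\|_2$ is its spectral radius and is at most $\|T_f\|$. Reflection invariance gives $\|T_f^\top\|=\|T_f\|$. The remaining claims follow from the definitions. ■

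Let $\|B\|_{(k)}$ be the largest spectral norm of a principal submatrix of $B$ of order at most $k$. We use an inequality of Rudelson and Vershynin [10], in the complex form of [11, Sec. 8]. If $\phi_1,\dots,\phi_N\in\mathbb C^N$ have entries bounded by one, $k\le N$, and the $\varepsilon_l$ are independent random signs, then

$$\mathbb E\Big\|\sum_l\varepsilon_l\phi_l\phi_l^*\Big\|_{(k)}\le C\sqrt k\,L^2\Big\|\sum_l\phi_l\phi_l^*\Big\|_{(k)}^{1/2}. \tag{2}$$

**Lemma 2.2:** If the coefficients $b[\omega]$ of a random vector $b$ are centered and independent across modes, then for $q\ge1$,

$$\big(\mathbb E\|T_b\|_{(k)}^q\big)^{1/q}\le C_q\sqrt{k/N}\,L^2\big(\mathbb E\|T_b\|_2^q\big)^{1/q}.$$

*Proof:* The case $k>N$ is trivial. Split $T_b=N^{-1}\sum_\omega b[\omega]\omega\omega^*$ into two sums, each containing at most one character per mode. Separate the real and imaginary parts of the coefficients. Each of the four resulting sums has independent centered real coefficients bounded by $\|T_b\|_2$. Apply symmetrization, the contraction principle, and Kahane's inequality [12]. Then use (2) with $\sum_\omega\omega\omega^*=NI$. ■

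By duality, it suffices to study $\ell^p$ norms with $p\le2$. From now on, $p\in[1,2)$ is fixed, $\nu=1/p-1/2$, and $\kappa=(2-p)/4$. For this norm,

$$D=N^\nu,\qquad \eta^p=n^{p/2}/N,\qquad \|f\|_p\le\|T_f\|_p.$$

If $x^{>k}$ denotes $x$ with its $k$ entries of largest magnitude set to zero, then

$$\|x^{>k}\|_2\le k^{-\nu}\|x\|_p. \tag{3}$$

Finally, let $\operatorname{mmse}(\Pi)$ be the Bayes MSE for estimating $\theta\sim\Pi$ from $\theta+Z$, with $Z\sim\mathcal N(0,1)$. It is concave and weakly continuous in $\Pi$ [13]. By [9],

$$\beta_p(\eta):=\sup_\Pi\operatorname{mmse}(\Pi)=\inf_\delta\sup_\Pi\mathbb E(\delta(\theta+Z)-\theta)^2, \tag{4}$$

where both suprema are over priors with $\mathbb E|\theta|^p\le\eta^p$. Also by [9], $\beta_p$ is continuous and nondecreasing, tends to $1$ at infinity, and satisfies

$$\beta_p(\eta)\sim\eta^p(2\log\eta^{-p})^{1-p/2}\qquad(\eta\to0). \tag{5}$$

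## III. Lower Bounds

Unlike a Cramér-Rao bound, the bounds in this section apply to biased estimators. We begin with arbitrary admissible norms.

**Theorem 3.1:** For every admissible norm and all $N,M$,

$$\rho\ge\frac{M}{M+25\sqrt M+10D^4}. \tag{6}$$

With $\Lambda=D\min(D,L^2)$, we also have $\rho\ge c\min(1,M/\Lambda^2)$. Moreover, $\liminf\rho\ge1$ whenever $M/\Lambda^2\to\infty$.

*Proof:* Let $0<b\le1/\sqrt2$. Independently for each mode, draw independent $t,t'$ from the density $b^{-1}\cos^2(\pi t/2b)$ on $(-b,b)$, whose Fisher information is $\pi^2/b^2$. Set $f[\omega]=t$ for a real mode and $f[\omega]=(t+\mathrm it')/\sqrt2$ for a complex mode. Then $\|T_f\|_2<b$.

The Fisher information about either coordinate from the transitions is $\sum_{i<M}\mathbb E|X_i(\omega)|^2\le M(1+2b^2)$. The initial state contributes at most $2b^2/(1-b^2)^2\le4$. The van Trees inequality [14] bounds the Bayes MSE below by the reciprocal of the sum of the prior information and the mean data information. We apply it to each coordinate, given all the others.

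Under this prior, an estimator only improves if its Fourier coefficients are projected onto the disc of radius $b$. Its loss is then at most $4b^2$. Hence

$$\frac{\rho}{M}\ge\frac1{M+2Mb^2+4+\pi^2/b^2}-4b^2\,\mathbb P(f\notin\mathcal F). \tag{7}$$

For $b^2=\min(D^{-4},1/(2\sqrt M))$, the probability vanishes by Lemma 2.1, and (6) follows. This also proves the other claims when $D\le L^2$.

Next, let $k=\lceil N/D^2\rceil\le2N/D^2$, and let $x$ belong to the unit ball of the norm or of its dual. Sort its entries by magnitude and cut them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt k\le2D$. Decomposing both vectors in $\langle y,T_fx\rangle$ in this way gives $\|T_f\|\le4D^2\|T_f\|_{(2k)}$. By Lemma 2.2 and Markov's inequality,

$$\mathbb P(f\notin\mathcal F)\le CbDL^2.$$

Take $b=c_1\min(M^{-1/2},(DL^2)^{-1})$ with $c_1$ small. The right side of (7) is then at least $cb^2$, which proves the second claim. If $M/(DL^2)^2\to\infty$, take $b=K/\sqrt M$ instead. This gives $\liminf\rho\ge(1+\pi^2/K^2)^{-1}$ for every fixed $K$. ■

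The exact constant for $\ell^p$ requires random kernels whose operator norm is asymptotically no larger than the norm of one column.

**Lemma 3.1:** Let $\xi$ have i.i.d. entries with one of the following laws:

(a) a fixed symmetric law with finite support, not concentrated at zero;

(b) the values $\pm1$ with probability $\alpha/2$ each, and $0$ otherwise, where $\alpha\ge N^{p/2-1}L^{-2}$.

Put $s=N\mathbb E|\xi_j|^p$. With probability tending to one as $N\to\infty$,

$$\|T_\xi\|_2\le C\sqrt{sL},\qquad \|T_\xi\|_p\le(1+o(1))s^{1/p}.$$

*Proof:* Chernoff's inequality gives $\|\xi\|_p^p\le(1+o(1))s$, and hence $\|\xi\|_2^2\le Cs$. Conditionally on the magnitudes, Hoeffding's inequality and a union bound give $\max_\omega|\xi[\omega]|\le C\|\xi\|_2\sqrt L$. This proves the first bound. It also settles $p=1$, because $\|T_\xi\|_1=\|\xi\|_1$.

Let $p>1$ and $k=\lceil L^{1/\nu}N/s\rceil$. By Hölder's inequality and (3),

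$$\|T_\xi x^{>k}\|_p\le CN^\nu\sqrt{sL}\,k^{-\nu}\|x\|_p\le CL^{-1/2}s^{1/p}\|x\|_p.$$

It therefore suffices to bound $T_\xi$ on vectors with at most $k$ nonzero entries.

In case (a), $k=O(L^{1/\nu})$. Fix such a vector $x$ with $\|x\|_p=1$. Averaging first over the signs of $\xi$ gives

$$\mathbb E\|\xi*x\|_p^p\le N\,\mathbb E\Big(\sum_jx_j^2\xi_j^2\Big)^{p/2}\le s.$$

Changing one entry of $\xi$ changes $\|\xi*x\|_p^p$ by at most $Ck^3$. By the bounded differences inequality, this quantity exceeds $s+N^{2/3}$ with probability at most $\exp(-cN^{1/3}/k^6)$. Choose a $1/L$-net of the $\ell^p$ unit sphere on every support of size $k$. These nets have at most $(3LN)^k$ points in total, so a union bound applies. Passing from the nets to the spheres costs a factor $(1-1/L)^{-1}$.

In case (b), consider $\sum_j\xi_j\xi_{j+l}$ for $l\ne0$. Each term shares a variable with at most two others. The sum therefore splits into three sums of independent centered terms, each term bounded by one and of variance $\alpha^2$. Since $s\ge\sqrt{NL}$ for large $N$, Bernstein's inequality and a union bound give

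$$\max_{l\ne0}\Big|\sum_j\xi_j\xi_{j+l}\Big|\le C(\alpha\sqrt{NL}+L)\le Cs\sqrt{L/N}.$$

Because $p>1$, we have $k\sqrt{L/N}\le N^{(1-p)/2}L^{O(1)}\to0$. Let $U$ consist of any $k$ columns of $T_\xi$. Gershgorin's theorem applied to $U^\top U$ gives $\|U\|_2^2\le(1+o(1))s$. Also $\|U\|_1=\|\xi\|_1\le(1+o(1))s$. The Riesz-Thorin theorem now yields

$$\|U\|_p\le\|U\|_1^{2/p-1}\|U\|_2^{2-2/p}\le(1+o(1))s^{1/p},$$

uniformly in $U$. ■

**Lemma 3.2:** Suppose $f$ and $f'$ differ only at site $j$, with $f_j-f'_j=t/\sqrt n$, $|t|\le L$, and $\|T_f\|_2,\|T_{f'}\|_2\le N^{-\kappa/2}$. As $N\to\infty$, uniformly under these conditions and in $M$, the laws of the trajectory satisfy

$$\log\frac{dP_f}{dP_{f'}}=tZ+\frac{t^2}2+o_P(1)\quad\text{under }P_f,$$

where $Z\sim\mathcal N(0,1)$ does not depend on $t$.

*Proof:* Let $S_j$ be the shift by $j$. Put $r_i=\|x_i\|_2/\sqrt N$ and $g_i=\langle u_i,S_jx_i\rangle/\|x_i\|_2$. Each $g_i$ is standard normal and independent of $x_0,\dots,x_i$. The transitions contribute

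$$\frac t{\sqrt M}\sum_{i<M}r_ig_i+\frac{t^2}{2M}\sum_{i<M}r_i^2$$

to the log likelihood ratio. The bounds on $\Sigma_i$ give

$$\mathbb E(r_i-1)^2\le\mathbb E(r_i^2-1)^2\le C(N^{-2\kappa}+N^{-1}).$$

Since the terms $(r_i-1)g_i$ are orthogonal, replacing every $r_i$ by $1$ costs $o_P(1)$. Set $Z=M^{-1/2}\sum_ig_i$.

In steady state, the eigenvalues of the two initial covariances are at least one and differ by $O(N^{-\kappa/2}L/\sqrt n)$. The Kullback-Leibler divergence between the initial laws is thus $O(N^{-\kappa}L^2)$. Their log likelihood ratio is therefore $o_P(1)$. ■

**Theorem 3.2:** For the $\ell^p$ norm, $\liminf\rho/\beta_p(\eta)\ge1$ along every sequence with $N\to\infty$ and arbitrary $M$.

*Proof:* Pass to a subsequence with $\eta\to\eta_0\in[0,\infty]$, and fix $\gamma\in(0,1)$. Let $f=\theta/\sqrt n$, where the $\theta_j$ are i.i.d. with a law $\Pi$ chosen as follows.

If $\eta_0>0$, take a fixed symmetric $\Pi$ with finite support, $\mathbb E|\theta_j|^p<\eta_0^p$, and $\operatorname{mmse}(\Pi)\ge(1-\gamma)\beta_p(\eta_0)$. To obtain it, take a nearly optimal prior for a smaller radius, symmetrize it, and round toward zero onto a large, fine, finite grid. Concavity and weak continuity justify these steps.

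If $\eta_0=0$, give mass $\alpha/2$ to each of $\pm\mu$ and the remaining mass to zero, where

$$\mu^2=2(1-\gamma)\log\eta^{-p},\qquad \alpha\mu^p=(1-\gamma)\eta^p.$$

Since $\eta^p\ge N^{p/2-1}$, we have $\mu^2\le L$, and Lemma 3.1(b) applies to $\theta/\mu$.

In both cases, Lemma 3.1 shows that, with probability tending to one,

$$\|T_f\|_p^p\le(1+o(1))\frac{\mathbb E|\theta_j|^p}{\eta^p},\qquad \|T_f\|_2^2\le\frac{CL^2\eta^p}M\le CL^2N^{-2\kappa}.$$

The first bound stays below a constant smaller than one. Changing one $\theta_j$ changes either operator norm by $O(\sqrt{L/n})$.

Call $(\theta_l)_{l\ne j}$ *good* if, for every possible $\theta_j$, we have $f\in\mathcal F$ and $\|T_f\|_2\le N^{-\kappa/2}$. This event has probability $1-o(1)$, the same for every $j$. We keep the loss at site $j$ only on this event and reveal the other entries to the estimator. It follows that $\rho$ is at least $1-o(1)$ times the smallest Bayes MSE for $\theta_j$ given a good configuration.

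If $\eta_0>0$, the posterior mean is a bounded continuous function of finitely many log likelihood ratios. By Lemma 3.2, these converge jointly, under each value of $\theta_j$, to those of the scalar experiment $\theta_j+Z$. The Bayes MSE therefore tends to $\operatorname{mmse}(\Pi)$.

If $\eta_0=0$ and $\theta_j=\mu$, Lemma 3.2 bounds the posterior probability of $\mu$ by

$$\frac{\alpha}{1-\alpha}e^{\mu Z+\mu^2/2+o_P(1)}\le2e^{\mu Z-\gamma\mu^2/2+o_P(1)}=o_P(1).$$

The posterior mean is then at most $o_P(\mu)$, so its squared error is at least $(1-o_P(1))\mu^2$. The case $\theta_j=-\mu$ is symmetric. By (5), the Bayes MSE is at least

$$(1-o(1))\alpha\mu^2\sim(1-\gamma)^{2-p/2}\beta_p(\eta).$$

Letting $\gamma\to0$ completes the proof. ■

## IV. LSI Estimators

Our estimators correlate each new state with a filter $w_i$ computed from $x_0,\dots,x_i$. Since convolutions commute,

$$y=\sum_{i<M}T_{w_i}^\top x_{i+1}=Af+z,\qquad A=\sum_{i<M}T_{w_i}^\top T_{x_i},\qquad z=\sum_{i<M}T_{w_i}^\top u_i. \tag{8}$$

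We call a random vector $z$ *$v$-sub-Gaussian* if $\mathbb Ee^{\langle b,z\rangle}\le e^{v\|b\|_2^2/2}$ for every $b$.

**Lemma 4.1:** Let $v$ be a constant.

(a) If $\sum_i|w_i[\omega]|^2\le v$ for every $\omega$, then $z$ is $v$-sub-Gaussian and $\sum_i\|w_i\|_2^2\le v$.

(b) Suppose $\sum_i\|w_i\|_2^2\le v$. Add $(v-\sum_i\|w_i\|_2^2)^{1/2}g$ to $y$ and $z$, with $g\sim\mathcal N(0,I)$ independent of the data. Then each $z_j$ has law $\mathcal N(0,v)$.

*Proof:* The sum $\langle b,z\rangle=\sum_i\langle w_i*b,u_i\rangle$ has conditionally centered Gaussian increments with variances $\|w_i*b\|_2^2$. Let $Y_i$ be its partial sums and $V_i$ the accumulated variances. Then $\exp(tY_i-t^2V_i/2)$ is a martingale for real or imaginary $t$.

In (a), Parseval's identity bounds the total variance by $v\|b\|_2^2$, and we take $t=1$. In (b), let $b$ be a coordinate vector and treat the added noise as a last increment. The total variance is then exactly $v$, and imaginary $t$ gives the characteristic function. ■

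We refer to the operation in (b) as *padding*. By Jensen's inequality, averaging over $g$ removes this randomization without increasing the MSE.

The first filter stops each frequency when its observed energy reaches a set level. This device comes from sequential estimation of scalar autoregressions [15], [16]. Fix $\epsilon\in(0,1)$ and $H=(1-\epsilon)M$. Recursively, let $a_i(\omega)$ be the largest number in $[0,1]$ such that $\sum_{l\le i}a_l(\omega)|X_l(\omega)|^2\le H$, and set

$$w_i[\omega]=\frac{a_i(\omega)\,x_i[\omega]}{NH}. \tag{9}$$

**Lemma 4.2:** The filter (9) satisfies the condition of Lemma 4.1(a) with $v=1/(NH)$. The matrix $A$ is a symmetric convolution whose eigenvalues $A_\omega\in[0,1]$ are independent across modes, and $\mathbb P(A_\omega<1)\le e^{-M\epsilon^2/4}$.

*Proof:* Substitution gives $\sum_i|w_i[\omega]|^2\le1/(NH)$ and $A_\omega=\min(1,H^{-1}\sum_{i<M}|X_i(\omega)|^2)$. Given the past, $X_i(\omega)$ is a shifted real or circular Gaussian with variance at least one. The conditional mean of $e^{-\epsilon|X_i(\omega)|^2/2}$ is therefore at most $(1+\epsilon)^{-1/2}$. Markov's inequality gives

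$$\mathbb P(A_\omega<1)\le e^{\epsilon H/2}(1+\epsilon)^{-M/2}\le e^{-M\epsilon^2/4}.\qquad\blacksquare$$

For short records, we instead search for a filter that nearly inverts each state. This follows the debiasing idea of [17], with an entrywise constraint replaced by a restricted isometry constraint of the kind studied in [18].

**Lemma 4.3:** Let $M<L^2$, $k=\lceil N^{1-\kappa}\rceil$, and $v=(1+1/L)/n$. There are filters, not depending on $f$, with $\sum_i\|w_i\|_2^2\le v$ such that

$$\|A-I\|_2\le L^2,\qquad \|A-I\|_{(2k)}\le N^{-\kappa/4} \tag{10}$$

with probability $1-O(1/N)$, uniformly in $f$.

*Proof:* Consider the vectors $w$ with $\|w\|_2^2\le v/M$ for which $MT_w^\top T_{x_i}$ satisfies (10) in place of $A$. They form a closed convex set. Let $w_i$ be its element of least Euclidean norm, or zero if it is empty. By the triangle inequality, it suffices to show that each set is nonempty with probability $1-O(N^{-2})$.

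Write $x_i=\Sigma_i^{1/2}g$ with $g\sim\mathcal N(0,I)$, and consider $w=\Sigma_i^{-1}x_i/n$. Since $\Sigma_i\succeq I$, we have $\|w\|_2^2\le\|g\|_2^2/n^2$. This is at most $v/M$ except with probability $e^{-cN/L^2}$. Moreover,

$$MT_w^\top T_{x_i}-I=T_b,\qquad b[\omega]=|g[\omega]|^2/N-1.$$

These coefficients are centered and independent across modes, and $b[\omega]+1$ has law $\chi_1^2$ or $\chi^2_2/2$. Thus $\mathbb P(\|T_b\|_2>L^2)=O(N^{-2})$ and $(\mathbb E\|T_b\|_2^q)^{1/q}\le C_qL$. Lemma 2.2 gives

$$\mathbb P\big(\|T_b\|_{(2k)}>N^{-\kappa/4}\big)\le(C_qL^3N^{-\kappa/4})^q,$$

which is $O(N^{-2})$ for a large fixed $q$. ■

## V. Properties

We first explain why a non-Euclidean norm helps. Such a norm, or its dual, contains a vector that is small in the norm but has unit energy. The shifts and sign changes of that vector form a tight frame in which every stable kernel has small $\ell^1$ norm.

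**Lemma 5.1:** Let $z$ be $v$-sub-Gaussian, and let $h$ be a random element of $4\overline{\mathcal F}$ with arbitrary dependence on $z$. For every $t\ge0$,

$$\mathbb E\langle z,h\rangle\le\sqrt{Nv}\Big(\frac{4t}D+2e^{-t^2/4}\big(\mathbb E\|h\|_2^2\big)^{1/2}\Big).$$

*Proof:* After passing to the dual norm if necessary, there is a vector with Euclidean norm $1$ and admissible norm $1/D$. Multiply its entries by independent random signs, independent of $(z,h)$, and call the result $a$. Then $\mathbb E\,T_a^\top T_a=I$, so

$$\mathbb E\langle z,h\rangle=\mathbb E\langle a*z,a*h\rangle,\qquad \mathbb E\|a*h\|_2^2=\mathbb E\|h\|_2^2.$$

By Lemma 2.1, $\|a*h\|_1\le\sqrt N\|T_ha\|\le4\sqrt N/D$. Each entry $\zeta$ of $a*z$ satisfies $\mathbb P(|\zeta|>s)\le2e^{-s^2/(2v)}$. Integrating this tail gives

$$\mathbb E(|\zeta|-t\sqrt v)_+^2\le4ve^{-t^2/2}. \tag{11}$$

Clip the entries of $a*z$ to $[-t\sqrt v,t\sqrt v]$. The $\ell^1$ bound controls the contribution of the clipped vector. The Cauchy-Schwarz inequality and (11) control the remainder. ■

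**Theorem 5.1:** For every admissible norm and all $N,M$, we have $\rho\le C$ and

$$\rho\le C\eta\sqrt{\log(e/\eta)}\qquad\text{if }\eta\le1. \tag{12}$$

Moreover, $\rho\to1$ whenever $\eta/\min(D,L^2)\to\infty$.

*Proof:* Use (9) with $\epsilon=1/2$, and set

$$\hat f=\arg\min_{g\in\overline{\mathcal F}}\ \tfrac12\langle g,Ag\rangle-\langle g,y\rangle.$$

The error $h=\hat f-f$ lies in $2\overline{\mathcal F}$, and first-order optimality gives $\langle h,Ah\rangle\le\langle z,h\rangle$. By Lemma 4.2, $\mathbb EA\succeq(1-e^{-1/16})I$. Writing $\mathbb EA-A=T_d$, we obtain

$$c\|h\|_2^2\le\langle z,h\rangle+\langle d,\check h*h\rangle. \tag{13}$$

Here $\check h*h\in4\overline{\mathcal F}$ and $\|\check h*h\|_2\le2\|h\|_2$, by Lemma 2.1.

The vector $z$ is $(2/n)$-sub-Gaussian. To treat $d$, note that $1-A_\omega\in[0,1]$ is nonzero with probability at most $e^{-M/16}$. Hence $\mathbb E\exp(M(1-A_\omega)^2/16)\le2$, and the centered variable $d[\omega]$ is $(C/M)$-sub-Gaussian. Independence across modes and Parseval's identity show that $d$ is $(C/n)$-sub-Gaussian.

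Apply Lemma 5.1 to both terms of (13). With $Q=M\,\mathbb E\|h\|_2^2$, we get $Q\le C(t\eta+e^{-t^2/4}\sqrt Q)$, and therefore

$$Q\le C\big(t\eta+e^{-t^2/2}\big).$$

The choices $t=0$ and $t=\sqrt{2\log(1/\eta)}$ prove the two upper bounds.

For the last claim, use (9) with $\epsilon=M^{-1/4}$, and project each $y[\omega]$ onto the unit disc. Its squared error is at most $|z[\omega]|^2$ if $A_\omega=1$, and at most $4$ otherwise. Since $\mathbb E\|z\|_2^2\le1/H$,

$$\rho\le(1-\epsilon)^{-1}+4Me^{-\sqrt M/4}\longrightarrow1\qquad(M\to\infty).$$

Theorem 3.1 supplies the matching lower bound. ■

**Corollary 5.1:** Fix $M\ge1$. Along any sequence of grids and admissible norms, $\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\to0$ if and only if $D\to\infty$.

*Proof:* This quantity equals $\rho/M$. Apply (6) and (12). ■

Finally, we match the constant in Theorem 3.2.

**Theorem 5.2:** Fix $1\le p<2$, and let the norm be $\ell^p$ or its dual. As $N\to\infty$, uniformly over all grids and all $M\ge1$,

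$$R=\frac{1+o(1)}{NM}\,\beta_p\big(M^{1/2}N^{1/2-1/p}\big).$$

*Proof:* Only the upper bound remains. Every $f\in\mathcal F$ has $\|f\|_2\le\|f\|_p\le1$. We finish each estimator by projecting onto the Euclidean unit ball, which does not increase the loss and bounds it by $4$. By (5), $\beta_p(\eta)\ge cN^{-1/2}$. Events of probability $o(M^{-1}N^{-1/2})$ can therefore be ignored.

*Case $M\ge L^2$.* Use (9) with $\epsilon=\sqrt{12\log n/M}=o(1)$, and apply padding. Then $v=1/((1-\epsilon)n)$ and $\mathbb P(A\ne I)\le n^{-2}$. Outside that event, $y=f+z$.

The empirical distribution of the numbers $f_j/\sqrt v$ has $p$th moment at most $\eta^p$. Choose $\delta$ to attain the infimum in (4) within a factor $1+1/N$, and put $\hat f_j=\sqrt v\,\delta(y_j/\sqrt v)$. The risk of a coordinatewise rule applied to $f+z$ depends only on the marginal laws of the $z_j$, which are $\mathcal N(0,v)$. Thus

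$$\rho\le(1+o(1))\,nv\,\beta_p(\eta)\sim\beta_p(\eta).$$

*Case $M<L^2$.* Use Lemma 4.3 with padding, and put $B=A-I$ and $\tau=\sqrt{6vL}$. We may assume (10) and $\|z\|_\infty\le\tau$, since these fail with probability $O(1/N)$. In the manner of the Dantzig selector [19], let $\tilde f$ have least Euclidean norm subject to

$$\|\tilde f\|_p\le1,\qquad \|y-A\tilde f\|_\infty\le\tau.$$

Set $\tilde f=0$ if no such vector exists. On our event the true kernel is feasible, so $h=f-\tilde f$ satisfies $\|h\|_p\le2$ and $\|Ah\|_\infty\le2\tau$. We will threshold the corrected statistic

$$y-B\tilde f=f+z+Bh. \tag{14}$$

To bound $Bh$, let $r=\tau^{1-p/2}$ and $m=\lceil\tau^{-p}\rceil$. For large $N$,

$$m^{-\nu}\le r\le\tau\sqrt m\le2r,\qquad k/m\ge N^\kappa/(2L^2).$$

Let $\Delta$ be the Euclidean norm of the $k$ largest entries of $Bh$ in magnitude. Split $h$ into its $k$ largest entries and the rest. Then (3) and (10) give

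$$\Delta\le N^{-\kappa/4}\|h\|_2+2L^2k^{-\nu}=N^{-\kappa/4}\|h\|_2+o(r).$$

Using $h=Ah-Bh$ on the $m$ largest entries of $h$, and (3) on the rest, gives

$$\|h\|_2\le2\tau\sqrt m+\Delta+2m^{-\nu}\le6r+\Delta.$$

Together these imply $\Delta=o(r)$. Hence $Bh=b'+b''$, where

$$\|b'\|_2=o(r),\qquad \|b''\|_\infty\le\Delta/\sqrt k\le\tau\sqrt{m/k}\le\sqrt v.$$

Put $\lambda=\sqrt{2\log\eta^{-p}}$, which has order $\sqrt L$ in this case. Soft threshold (14) at level $t=(\lambda+1)\sqrt v$, using $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$. This map is $1$-Lipschitz, so $b'$ changes the estimate by $o(r)$ in Euclidean norm. That change is negligible, because $Mr^2=O(\beta_p(\eta))$ by (5).

For scalars $\theta$ and $\zeta$,

$$(\operatorname{soft}_t(\theta+\zeta)-\theta)^2\le\min\{\theta^2,(t+|\zeta|)^2\}+(|\zeta|-t)_+^2.$$

The first term covers outputs between $0$ and $\theta$, and the second covers all other outputs. Take $\theta=f_j$ and $\zeta=z_j+b''_j$. The squared error at site $j$ is then at most

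$$|f_j|^p\big((\lambda+2)\sqrt v+|z_j|\big)^{2-p}+\big(|z_j|-\lambda\sqrt v\big)_+^2.$$

Sum over $j$ and take expectations, using Jensen's inequality for the power $2-p\le1$ and (11). Since $Mv^{1-p/2}\sim\eta^p$ and $nv\to1$,

$$\rho\le(1+o(1))\,\eta^p\big((\lambda+3)^{2-p}+4\big)\sim\beta_p(\eta).\qquad\blacksquare$$

## VI. Examples

The following cases illustrate the results. For a system started from rest, the upper bound proofs use only $f\in\overline{\mathcal F}$, so they also cover kernels with $\|T_f\|=1$.

*Maximum principle.* The diffusion kernel $[\alpha,1-2\alpha,\alpha]$ of [1] is nonexpansive in $\ell^\infty$, as is every nonnegative kernel that sums to one. For this norm $D=\sqrt N$. When $M=o(N)$, Theorem 5.2 gives

$$R\sim\frac1N\sqrt{\frac{\log(N/M)}{NM}}.$$

Over this class, the bound $N^{-1}M^{-1}$ can thus be multiplied by $\sqrt{(M/N)\log(N/M)}$, and by no asymptotically smaller factor. This also shows that (12) is sharp up to its constant.

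*Local energy.* For a symmetric window $W$, let $\|x\|^2$ be $N/|W|$ times the largest energy of $x$ in a translate of $W$. Then $D^2=N/|W|$. One timestep suffices for consistency exactly when the window occupies a vanishing fraction of the grid.

*A nearly Euclidean norm.* The Lorentz norm $\sum_jj^{-1/2}|x|_{(j)}$, with magnitudes in decreasing order, has $D\asymp\sqrt{\log N}$. Even this distortion gives consistency from one timestep.

*Sobolev norms.* If $K$ is an invertible symmetric convolution, the norm $\|Kx\|_2$ has the same stable kernels as the Euclidean norm, however large its distortion. Sign invariance therefore cannot be dropped from Corollary 5.1.

## VII. Conclusion

For LSI systems that contract an admissible norm, a large grid can replace a long record exactly when the distortion of that norm diverges. The bound $N^{-1}M^{-1}$ becomes optimal at about $M=D^2$ timesteps. For general norms we locate this transition within a factor $\log^4N$, and for fixed $\ell^p$ norms with $p\ne2$ we obtain the exact asymptotic error throughout.

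Our estimators require the norm and the noise level to be known. When $M\ge\log^2N$, the exact $\ell^p$ constant is attained using Fourier transforms and a scalar shrinkage rule. For shorter records, the filter of Lemma 4.3 involves superpolynomially many constraints, and we make no claim of computational efficiency.
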